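# Simple Location Problems

Claude

*Autonomous unpublished manuscript*

## Euclidean Rigidity and Dimension Thresholds

**Abstract.** A multi-objective problem is *simple* if the Pareto set of each subproblem is a topological simplex of the expected dimension, embedded by its objectives. Hamada showed that minimizing the Euclidean distances to affinely independent points is always a simple problem. We determine how much of this survives a change of norm on $\mathbb R^n$, $n\ge3$. If simple configurations of $n+1$ points are merely dense, the norm comes from an inner product. Under the $\ell_p$-norm with $1<p<\infty$, $p\ne2$, almost every configuration of $m$ points is simple if and only if $n\ge 2m-3$. Under a strictly convex norm, every non-collinear triple is simple, and the largest $m$ for which simple configurations are dense can be any of $3,\dots,n+1$. The value 3 occurs even for $C^\infty$ strictly convex norms arbitrarily close to the Euclidean norm. Finally, for a dense set of strictly convex norms, almost no quadruple is simple.

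## 1 Introduction

### 1.1 Motivation

Hamada [4] studied simple problems, in which the Pareto sets of the subproblems fit together like the faces of a simplex. Of the benchmarks examined there, only MED is simple for all parameter values. MED minimizes powers of the Euclidean distances to $m$ points, and it remains simple for any affinely independent choice of these points. Facility location is also the main application given in [4] for the gluing structure.

Location models often use other norms. Under a strictly convex norm the Pareto sets may bend, but they remain contractible and their edges remain straight. Simplicity is a topological property, so one might expect it to persist, at least for generic points. We show how far this expectation is correct.

### 1.2 Related Studies

#### 1.2.1 Convex hulls

The Euclidean Pareto set is the convex hull of the demand points [10]. In dimension at least three, various requirements that optimal locations lie in the convex hull characterize inner product spaces. See Phelps [13] and Durier and Michelot [2] for efficient points, Klee [9] for centers, and [1, 3] for Fermat–Torricelli points.

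Those requirements concern affine position. Together with the gluing structure, they quickly produce one non-simple, affinely independent quadruple for a non-Euclidean norm. They do not say whether this failure survives a perturbation of the points.

#### 1.2.2 Generic simplicity

Hamada, Hayano, Ichiki, Kabata and Teramoto [5] proved that a strongly convex $C^2$ problem with $n\ge m$ and $n\ge2m-3$ becomes simplicial, hence simple, after almost every linear perturbation. They also noted that the dimension hypothesis cannot be omitted. Hamada and Ichiki [6] refined this result. Mizota, Hamada and Ichiki [12] obtained a weaker, non-injective parametrization without differentiability.

Linear perturbations generally leave the class of location problems. In our setting all objectives are translates of one norm, and only the points may move.

### 1.3 Our Approach

We attach to each norm a *simplicity threshold* $\sigma$: the largest $m$ for which simple configurations of $m$ points are dense. Hamada's theorem gives $\sigma=n+1$ for the Euclidean norm. We bound $\sigma$ from above by making the Pareto sets of two subproblems meet outside their common face, in a way that small motions of the points cannot undo.

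### 1.4 Contribution

Let $n\ge3$.

1. Among all norms, $\sigma=n+1$ holds exactly for those induced by an inner product (Theorem 3.8). Neither smoothness nor strict convexity is assumed.
2. The $\ell_p$-norm, $1<p<\infty$, $p\neq2$, has $\sigma=\lfloor (n+3)/2\rfloor$ (Theorem 4.2). Thus any change of the exponent from 2 roughly halves the threshold.
3. The thresholds of strictly convex norms are exactly $3,\dots,n+1$ (Corollary 4.8). The value 3 is attained by $C^\infty$ strictly convex norms arbitrarily close to the Euclidean norm (Theorem 4.6).
4. Every norm is a limit of strictly convex norms under which the non-simple quadruples contain an open set of full measure (Theorem 4.7).

### 1.5 Contents

Section 2 fixes notation. Section 3 develops tests for simplicity and proves the first result. Section 4 computes thresholds and constructs the examples. Section 5 concludes.

## 2 Preliminaries

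Throughout, $n\ge3$, $\|\cdot\|$ is a norm on $\mathbb R^n$, and $|\cdot|$ is the standard norm. A norm is *Euclidean* if it is induced by some inner product. Smoothness of a norm always refers to $\mathbb R^n\setminus\{0\}$, and convergence of norms is uniform on bounded sets.

Let $M=\{1,\dots,m\}$. A *configuration* $A=(a_1,\dots,a_m)\in(\mathbb R^n)^m$ defines the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ (f_1(x),\dots,f_m(x)),\qquad f_i(x)=\|x-a_i\|.$$
For nonempty $I\subseteq M$, put $f_I=(f_i)_{i\in I}$. The *Pareto set* $X_I$ consists of the points $x$ for which no $y$ satisfies $f_I(y)\le f_I(x)$ componentwise with $f_I(y)\ne f_I(x)$. Put $X_\emptyset=\emptyset$.

**Definition 2.1** (see [4]). The configuration $A$ is *simple* if, for every nonempty $I\subseteq M$,

- **(S1)** $X_I$ is homeomorphic to the standard simplex $\Delta^{|I|-1}$;
- **(S2)** $f_I|_{X_I}$ is an embedding.

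Raising the $f_i$ to positive powers, as MED does, changes neither condition. For simple $A$, the symbols $\operatorname{Int}X_I$ and $\partial X_I$ denote the interior and boundary of $X_I$ as a manifold.

**Definition 2.2.** The *simplicity threshold* $\sigma$ of a norm is the largest $m$ such that the simple configurations are dense in $(\mathbb R^n)^m$.

Condition (S1) gives $\sigma\le n+1$. Subconfigurations inherit simplicity, so density holds exactly for $m\le\sigma$.

## 3 Simple Location Problems

Sections 3.1 and 3.2 describe how the sets $X_I$ meet. Section 3.3 relates simplicity to weighted sums. Section 3.4 characterizes Euclidean norms.

### 3.1 Inclusion Properties

Call $A$ *strict* if every $f_I$ is injective on $X_I$. Simple configurations are strict. Under a strictly convex norm all configurations are strict, because two distinct points with equal values are dominated by their midpoint. Strictness gives
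$$x\in X_I,\quad f_I(y)\le f_I(x)\quad\Longrightarrow\quad y=x.\tag{1}$$
We begin with some standard consequences.

**Proposition 3.1.** *Let $A$ be strict and $\emptyset\ne I\subseteq M$.*

*(a) $X_J\subseteq X_I$ for $J\subseteq I$, and $X_{\{i,j\}}=[a_i,a_j]$.*

*(b) For $c\in\mathbb R^I$, the function $\max_{i\in I}(f_i-c_i)$ has a unique minimizer $z_I(c)$. It lies in $X_J$, where $J$ is the set of indices attaining the maximum there. It depends continuously on $c$ and on the strict configuration $(a_i)_{i\in I}$, jointly.*

*(c) The map $r_I(y)=z_I(f_I(y))$ retracts $\mathbb R^n$ onto $X_I$ and satisfies $f_I(r_I(y))\le f_I(y)$. The set $X_I$ is compact and contractible, and (S2) holds.*

*Proof.* (a) The inclusion follows from (1). Points of $[a_i,a_j]$ minimize $f_i+f_j$, so they are Pareto optimal. By the triangle inequality, for every $x$ some point of this segment is at least as close as $x$ to both endpoints. Now apply (1).

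(b) A minimizer $z$ exists by coercivity. By the subdifferential rule for a maximum, $z$ minimizes a positive combination of the $f_j$ over some nonempty $J'\subseteq J$. Thus $z\in X_{J'}\subseteq X_J$. Any other minimizer $z'$ has $f_J(z')\le f_J(z)$, so $z'=z$. For convergent data the minimizers are bounded, and their accumulation points solve the limit problem. This proves continuity.

(c) The minimum value for $c=f_I(y)$ is at most zero, which gives the inequality. By (1), $r_I$ fixes $X_I$. Hence $X_I$ is closed and contractible. It is bounded because, by (1), every nonzero $x\in X_I$ has $f_i(x)<f_i(0)$ for some $i$. Finally, a continuous injection of a compact set is an embedding. ∎

This already settles the case of three points.

**Theorem 3.2.** *Every non-collinear triple is simple if and only if the norm is strictly convex.*

*Proof.* Suppose distinct unit vectors $u,v$ satisfy $\|u+v\|=2$. For the pair $(0,u+v)$, both $u$ and $v$ are Pareto optimal and have the same values. No triple containing this pair is simple.

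Conversely, let the norm be strictly convex and let $A$ be a non-collinear triple. By Proposition 3.1, it remains to show that $X_M$ is a disk. Let $\Gamma$ be the union of the three segments $[a_i,a_j]$. The map $\pi=(f_1-f_3,f_2-f_3)$ is injective on $X_M$ by (1), so $\pi(\Gamma)$ is a Jordan curve.

Let $x\in X_M\setminus\Gamma$. For $c$ near $f_M(x)$, the point $z_M(c)$ is outside $\Gamma$, so all three indices attain the maximum. Thus $\pi(z_M(c))=(c_1-c_3,c_2-c_3)$, which shows that $\pi(X_M\setminus\Gamma)$ is open. This set is also bounded and closed in $\mathbb R^2\setminus\pi(\Gamma)$. It is nonempty because $X_M$ is contractible. It is therefore the inside of the Jordan curve, and the Schoenflies theorem applies. ∎

### 3.2 Gluing Properties

For $x\in X_I$, define the simplicial complex
$$K_I(x)=\{J\subseteq I: x\notin X_J\}.$$

**Lemma 3.3.** *If $A$ is strict, then $X_I\setminus\{x\}$ is homotopy equivalent to $K_I(x)$.*

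*Proof.* For nonempty $J\subseteq I$, consider the open convex set
$$C_J=\{y: f_j(y)<f_j(x)\text{ for all }j\in J\}.$$
It is empty exactly when $x=r_J(x)$, that is, when $x\in X_J$. By (1), the sets $X_I\cap C_{\{i\}}$ form an open cover of $X_I\setminus\{x\}$. The map $r_I$ retracts $C_J$ onto $X_I\cap C_J$. So this intersection is contractible for $J\in K_I(x)$ and empty otherwise. The nerve theorem [7, Corollary 4G.3] gives the claim. ∎

The next statement is Hamada's gluing theorem [4] for location problems. Lemma 3.3 gives a short independent proof.

**Proposition 3.4.** *If $A$ is simple, then*
$$\partial X_I=\bigcup_{J\subsetneq I}X_J,\qquad X_I\cap X_J=X_{I\cap J}.$$

*Proof.* The first formula is trivial for $|I|\le1$. Otherwise, $X_I\setminus\{x\}$ is contractible for a boundary point $x$, and homotopy equivalent to $S^{|I|-2}$ for an interior point. The complex $K_I(x)$ lies in the boundary of the simplex on $I$. It has nonzero reduced homology in degree $|I|-2$ exactly when it is that whole boundary. This proves the first formula.

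For the second, it suffices to show that each $x\in X_M$ has a unique minimal $J$ with $x\in X_J$. Suppose not. Take a minimal set $S$ containing at least two such sets, and list all those in $S$ as $J_1,\dots,J_r$. Each is a proper subset of $S$, and any two have union $S$.

Then $x\in\partial X_S$, so $K_S(x)$ has Euler characteristic 1. Equivalently,
$$\sum_{T\subseteq S,\ x\in X_T}(-1)^{|T|}=0.$$
The sets $T$ in this sum form the union of the intervals $\{T:J_a\subseteq T\subseteq S\}$. Each interval has alternating sum zero, and any two share only $S$. The sum is therefore $-(r-1)(-1)^{|S|}\neq0$, a contradiction. ∎

### 3.3 Relation to Scalarization

Let the norm be strictly convex. Fix $s>1$ and put $F=\|\cdot\|^s/s$. For a nonzero weight $w\ge0$, let
$$x_A(w)=\operatorname*{argmin}_x\sum_i w_iF(x-a_i).$$
This minimizer is unique and continuous in $w$. By the weighted-sum theorem for convex problems [11, Part II, Section 3.1], $x_A$ maps the face of $\Delta^{m-1}$ indexed by $I$ onto $X_I$. Part (a) below is the method of [5, 6].

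**Lemma 3.5.** *Let the norm be strictly convex.*

*(a) If $x_A$ is injective on $\Delta^{m-1}$, then $A$ is simple.*

*(b) Suppose the norm is differentiable and $x_A(w)=x_A(w')$ for two linearly independent vectors $w,w'$ with positive entries. Then $X_M$ is not homeomorphic to $\Delta^{m-1}$.*

*Proof.* (a) The map $x_A$ is a homeomorphism on every face, and (S2) holds by Proposition 3.1.

(b) Put $x=x_A(w)$ and $u_i=\nabla F(x-a_i)$. These vectors satisfy two independent linear relations, so their span $P$ has dimension $d\le m-2$. Since $\sum w_iu_i=0$ with all $w_i>0$, the sets $\{v\in P:\langle u_i,v\rangle<0\}$ cover $P\setminus\{0\}$.

By convexity and differentiability, the sets indexed by $J$ have a common point exactly when $C_J\neq\emptyset$. The nerve of this cover is thus $K_M(x)$. Hence $X_M\setminus\{x\}$ is homotopy equivalent to $S^{d-1}$, where $S^{-1}=\emptyset$. It is neither contractible nor homotopy equivalent to $S^{m-2}$. ∎

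**Example 3.6.** Take the standard basis $e_1,e_2,e_3$ in $\ell_p^3$, with $1<p<\infty$ and $s=p$. Equal weights give the point $a_4=t(1,1,1)$, where $t=1/(1+2^{1/(p-1)})$. For $p\ne2$, the quadruple $(e_1,e_2,e_3,a_4)$ is affinely independent. It is not simple, since $X_{\{1,2,3\}}$ meets $X_{\{4\}}$.

### 3.4 Rigidity

Example 3.6 relies on an exact coincidence. We now show that every non-Euclidean norm fails on an open set of configurations. We use a classical result.

**James's theorem** [8]. *Let $E$ be a real normed space of finite dimension at least three. Suppose every linear hyperplane $V$ admits a vector $e\neq0$ with $\|v\|\le\|v+te\|$ for all $v\in V$ and $t\in\mathbb R$. Then $E$ is Euclidean.*

We reach its hypothesis through Helly's theorem, a familiar step in such characterizations.

**Lemma 3.7.** *Let $V$ be a $d$-dimensional linear subspace and $x\notin V$. Suppose that, for all affinely independent $a_1,\dots,a_{d+1}\in V$, some $y\in V$ satisfies $\|y-a_i\|\le\|x-a_i\|$ for every $i$. Then some $e\in x+V$ satisfies $\|v\|\le\|v+te\|$ for all $v\in V$ and $t\in\mathbb R$.*

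*Proof.* By taking limits, the hypothesis holds for all $(d+1)$-tuples in $V$. By Helly's theorem, the compact convex sets $\{y\in V:\|y-a\|\le\|x-a\|\}$, $a\in V$, have a common point $y$. Put $e=x-y$ and take $a=y-v$. This gives $\|v\|\le\|v+e\|$ for all $v\in V$, and homogeneity finishes the proof. ∎

**Theorem 3.8.** *For an arbitrary norm on $\mathbb R^n$, $n\ge3$, the following are equivalent:*

*(i) the norm is Euclidean;*

*(ii) every affinely independent quadruple is simple;*

*(iii) $\sigma=n+1$.*

*Proof.* Under (i) and with $s=2$, we have $x_A(w)=\sum w_ia_i$ on $\Delta^{m-1}$. Lemma 3.5(a) gives (ii) and (iii), as in [4].

Assume (ii). Every non-collinear triple is then simple. Its Pareto set lies in its plane, since a Pareto point outside the plane could serve as $a_4$, contradicting Proposition 3.4. Taking $y=r_{\{1,2,3\}}(x)$ verifies the hypothesis of Lemma 3.7 for $d=2$. By James's theorem, every three-dimensional subspace is Euclidean. The parallelogram law gives (i).

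Now assume (iii). Let $A$ be a simple, affinely independent configuration of $m=n+1$ points. Put
$$I=\{1,\dots,n\},\qquad B=X_M,\qquad \Sigma=X_I.$$
We will show that $\Sigma$ is flat. By invariance of domain, $\operatorname{Int}B$ and $\partial B$ are the interior and frontier of $B$ in $\mathbb R^n$. Every point of $\partial B$ is a limit both of points in $\operatorname{Int}B$ and of points outside $B$.

Fix $x\in\operatorname{Int}\Sigma$. By Proposition 3.4, $x\notin X_J$ whenever $I\not\subseteq J$. Choose an open ball $U$ around $x$ that misses all these compact sets. Then $U$ contains no $a_i$, and $U\cap\partial B=U\cap\Sigma$.

*Step 1: for $i\in I$, no line through $a_i$ meets both $U\cap\operatorname{Int}B$ and $U\setminus B$.*

Suppose a line does, at $y^+$ and $y^-$ respectively. Both points lie on the same ray from $a_i$. Choose $b$ on that ray beyond them. By (iii), there are simple configurations $A^k\to(a_1,\dots,a_n,b)$. Choose $y_k^\pm\in[a_i^k,a_{n+1}^k]$ converging to $y^\pm$.

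Let $r_I^k$ be the retraction belonging to $A^k$, and define
$$\psi_k=\mathrm{id}+r_I^k-r_I:\ B\to\mathbb R^n.$$
The limit configuration $(a_1,\dots,a_n)$ is strict, so Proposition 3.1 gives $\psi_k\to\mathrm{id}$ uniformly. For large $k$, the Brouwer degree of $\psi_k$ on $\operatorname{Int}B$ is therefore 1 at $y_k^+$ and 0 at $y_k^-$. Hence some $z_k\in\partial B$ satisfies $\psi_k(z_k)\in[y_k^+,y_k^-]$.

The distance from $z_k$ to $[y^+,y^-]\subset U$ tends to zero. Thus $z_k\in\Sigma$ for large $k$, and $\psi_k(z_k)=r_I^k(z_k)$. This point lies in both of the Pareto sets $X_I$ and $X_{\{i,n+1\}}$ of $A^k$. By Proposition 3.4 it equals $a_i^k$. This is impossible for large $k$, because $a_i\notin[y^+,y^-]$.

*Step 2: if $h$ is a homothety with center $a_i$, $i\in I$, and $y\in U\cap\Sigma$ satisfies $h(y)\in U$, then $h(y)\in\Sigma$.*

If $h(y)\in\operatorname{Int}B$, choose $\tilde y\notin B$ close to $y$. If $h(y)\notin B$, choose $\tilde y\in\operatorname{Int}B$ close to $y$. In either case, $\tilde y$ and $h(\tilde y)$ contradict Step 1. So $h(y)\in U\cap\partial B\subseteq\Sigma$.

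*Step 3: $\Sigma\subseteq\operatorname{aff}(a_1,\dots,a_n)$.*

Put $h_i^t(y)=y+t(y-a_i)$. By Step 2, the map
$$(t_1,\dots,t_n)\mapsto h_1^{t_1}\circ\cdots\circ h_n^{t_n}(x)$$
sends a neighborhood of zero into $\Sigma$, which has empty interior in $\mathbb R^n$. Its derivative at zero must be singular. The columns of that derivative are the vectors $x-a_i$. Since the $a_i$ are affinely independent, a linear dependence among these columns puts $x$ in $\operatorname{aff}(a_1,\dots,a_n)$. The claim follows because $\operatorname{Int}\Sigma$ is dense in $\Sigma$.

*Step 4: the norm is Euclidean.*

Let $V$ be any linear hyperplane, let $x\notin V$, and let $a_1,\dots,a_n\in V$ be affinely independent. Approximate $(a_1,\dots,a_n,x)$ by simple configurations $A^k$. By Step 3, for large $k$ the points $y_k=r_I^k(x)$ lie in $\operatorname{aff}(a_1^k,\dots,a_n^k)$. They also satisfy $\|y_k-a_i^k\|\le\|x-a_i^k\|$ for $i\in I$. An accumulation point verifies the hypothesis of Lemma 3.7, and James's theorem gives (i). ∎

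## 4 Simplicity under Non-Euclidean Norms

Theorem 3.8 says that every non-Euclidean norm has $\sigma\le n$. This section finds how low the threshold can be.

### 4.1 $\ell_p$-Norms

If the norm is strictly convex and differentiable, then $\nabla F$ is a bijection of $\mathbb R^n$. Let $G$ be its inverse. Call such a norm *regular* if, for some $s>1$, $\mathbb R^n$ is a countable union of sets on each of which $G$ is Lipschitz.

A $C^2$ norm whose square has positive definite Hessian is regular. So are the norms
$$\|x\|_{p,k}=\Big(|x'|^p+\sum_{j>k}|x_j|^p\Big)^{1/p},\qquad x'=(x_1,\dots,x_k),$$
for $1<p<\infty$ and $1\le k\le n$. Indeed, with $s=p$, the map $G$ acts on each nonzero block by $u\mapsto|u|^{(2-p)/(p-1)}u$. The case $k=1$ is the $\ell_p$-norm.

The following bound adapts the dimension count of [5].

**Proposition 4.1.** *Under a regular norm, almost every configuration is simple if $n\ge2m-3$.*

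*Proof.* We may assume $m\ge2$. If $A$ is not simple, two distinct weights in $\Delta^{m-1}$ give the same minimizer $x$. The matrix with columns $u_i=\nabla F(a_i-x)$ then has rank at most $m-2$, and $a_i=x+G(u_i)$. Such matrices form a finite union of manifolds of dimension at most $(m-2)(n+2)$. The non-simple configurations therefore have Hausdorff dimension at most
$$n+(m-2)(n+2)=mn-(n-2m+4)<mn.\qquad∎$$

**Theorem 4.2.** *Let $1<p<\infty$, $p\ne2$, and $1\le k\le n$. The norm $\|\cdot\|_{p,k}$ has*
$$\sigma=\max\{k+1,\ \lfloor(n+3)/2\rfloor\}.$$
*For $m\le\sigma$, almost every configuration is simple. For $m>\sigma$, there is a nonempty open set of configurations whose Pareto set is not homeomorphic to $\Delta^{m-1}$.*

*Proof.* Take $s=p$. If two distinct weights in $\Delta^{m-1}$ give the same minimizer $x$, the first block of the optimality condition shows that the vectors $a_i'-x'$ span at most $m-2$ dimensions. Hence $A$ is simple whenever $a_1',\dots,a_m'$ are affinely independent. Together with Proposition 4.1, this proves the positive part.

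For the negative part, we have $m\ge4$, $k\le m-2$ and $n\le2(m-2)$. Put
$$w=(1,\dots,1),\qquad w'=(1,2,\dots,m),\qquad V=\{w,w'\}^\perp\subset\mathbb R^m.$$
A nonzero combination of $w$ and $w'$ has at most one zero entry. Since $m\geq4$, the coordinate functions on $V$ are therefore nonzero and pairwise non-proportional. Let $V^\circ$ be the dense open subset of $V$ on which none of them vanishes.

Take an $n\times m$ matrix $U$ with rows in $V^\circ$, and let $a_i$ be the image under $G$ of its $i$-th column. Then $x_A(w)=x_A(w')=0$. Near $a_i$, the function $F$ is smooth, and its Hessian $H_i$ at $a_i$ is positive definite and block diagonal. By the implicit function theorem, the minimizer is locally a smooth function of the weights and the configuration. The derivative of $(v,v')\mapsto x_A(v)-x_A(v')$ at $(w,w')$ is
$$D=\Big[\big(\textstyle\sum_i w_iH_i\big)^{-1}U\ \Big|\ -\big(\sum_i w_i'H_i\big)^{-1}U\Big].$$
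We choose $U$ so that $D$ has rank $n$.

Choose the first $k$ rows of $U$ linearly independent. The first $k$ rows of $D$ are then independent vectors of $V\times V$, whatever the remaining rows of $U$ are. A later row $u$ of $U$ produces a positive multiple of
$$R(u)=\big(\langle w',h(u)\rangle u,\ -\langle w,h(u)\rangle u\big),\qquad h(u)=(|u_i|^\beta)_{i\in M},\quad \beta=\frac{p-2}{p-1}.$$

We claim that the vectors $R(u)$, $u\in V^\circ$, span $V\times V$. Otherwise there are linear forms $\alpha,\alpha'$ on $V$, not both zero, with
$$\alpha(u)\langle w',h(u)\rangle=\alpha'(u)\langle w,h(u)\rangle\qquad(u\in V^\circ).$$
Both inner products are positive, so $\alpha$ and $\alpha'$ have the same sign on a dense set. Hence $\alpha=c\alpha'\ne0$ for some $c>0$. By continuity,
$$\sum_i(cw_i'-w_i)|u_i|^\beta=0\qquad(u\in V^\circ).$$
Choose $i$ with a nonzero coefficient. Choose a point of $V$ at which only the $i$-th coordinate vanishes, and a line in $V$ through it parametrized by $u_i=t$. For small $t>0$, the identity expresses $t^\beta$ as a function that is smooth near $t=0$. This is impossible, because $\beta<1$ and $\beta\neq0$. The claim follows.

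Since $n\le\dim(V\times V)$, we can choose the remaining rows so that $D$ has rank $n$. By the implicit function theorem, every $\tilde A$ near $A$ admits $(v,v')$ near $(w,w')$ with $x_{\tilde A}(v)=x_{\tilde A}(v')$. Lemma 3.5(b) completes the proof. ∎

### 4.2 Norms with an $\ell_1$-Term

Without differentiability, thresholds below that of Proposition 4.1 appear.

**Theorem 4.3.** *Let $n=k+l$ with $k\ge3$ and $l\ge2$, and write $x=(x',x'')\in\mathbb R^k\times\mathbb R^l$. The strictly convex norm $(|x|^2+\|x''\|_1^2)^{1/2}$ has $\sigma=k+1$.*

*Proof.* With $s=2$, the weighted sum separates into two blocks, and $x_A(w)'=\sum w_ia_i'/\sum w_i$. Lemma 3.5(a) gives $\sigma\ge k+1$.

Let $m=k+2\ge5$. Choose $a_1',\dots,a_m'$ in general position, labeled so that their affine dependence $\lambda$ has $\lambda_4>0>\lambda_5$. Put
$$a_1''=(0,1,\dots,1),\quad a_2''=(1,0,\dots,0),\quad a_3''=(-1,\dots,-1),$$
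choose the other $a_i''$ arbitrarily, and let $w^0=(\frac1l,\frac12,\frac1{l+1},0,\dots,0)$.

The subdifferential of $\frac12(|y|^2+\|y\|_1^2)$ is the box with sides $y_j+\|y\|_1\operatorname{Sign}(y_j)$, where $\operatorname{Sign}(0)=[-1,1]$. So the second block of the $w^0$-weighted sum has subdifferential
$$[-\tfrac{l-1}{l},\tfrac{l-1}{l}]\times[-\tfrac12,\tfrac12]^{l-1}$$
at zero.

Now let $A$ be any nearby configuration, with its own dependence $\lambda$. Let $y$ take its first coordinate from $a_1''$ and its other coordinates from $a_2''$. The sign patterns of $y-a_i''$, $i\le3$, are unchanged, so the box at $y$ varies continuously with the data. Small additional weights contribute only small subgradients. Thus $x_A(w)''=y$ for all $w\ge0$ near $w^0$.

Split $\lambda=\lambda^+-\lambda^-$ into positive and negative parts. For small $t>0$, the weights $w^0+t\lambda^+$ and $w^0+t\lambda^-$ give the same point $x$. Hence $x\in X_{M\setminus\{5\}}\cap X_{M\setminus\{4\}}$. With respect to the affinely independent points $a_i'$, $i\ne5$, the point $x'$ has a positive barycentric coordinate at $a_4'$. So $x\notin X_{M\setminus\{4,5\}}$, and $A$ is not simple by Proposition 3.4. ∎

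### 4.3 Smooth Norms

Even infinite differentiability does not replace regularity. We build a norm whose gradient lies in a fixed plane along a prescribed continuous graph, and then choose a very rough graph. Write $\mathbb R^n=\mathbb R^2\times\mathbb R^q$.

**Lemma 4.4.** *Let $\gamma:\mathbb R^2\to\mathbb R^q$ be continuous, with $\gamma(ty)=t\gamma(y)$ for all $t\in\mathbb R$ and $|\gamma(y)|\le\varepsilon|y|$. There is a strictly convex $C^\infty$ norm such that $F=\|\cdot\|^2/2$ satisfies*
$$\nabla F(y,\gamma(y))=(y,0).$$
*These norms can be chosen to converge to $|\cdot|$ as $\varepsilon\to0$.*

*Proof.* Multiply $\gamma$ by a radial cutoff to obtain an odd, compactly supported, continuous $\tilde\gamma$ that equals $\gamma$ on the unit disk and satisfies $|\tilde\gamma|\le2\varepsilon$. Choose smooth, odd, compactly supported $\gamma_k$ with $|\gamma_k-\tilde\gamma|\le2^{-k}$.

Let $\vartheta$ be smooth, zero on $(-\infty,1]$, with $\vartheta'$ bounded and $\vartheta''>0$ on $(1,\infty)$. Put
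$$\theta_k(z)=\vartheta(2^k|z|),\qquad\Psi_k(y,z)=\theta_k(z-\gamma_k(y)).$$
Each $\Psi_k$ is smooth, even, nonnegative, and zero on the graph of $\tilde\gamma$. Its second derivative in a direction $(\eta,\zeta)$ is
$$D^2\theta_k[\zeta-D\gamma_k\eta]^2-\langle\nabla\theta_k,D^2\gamma_k[\eta]^2\rangle\ \ge\ -C_k|\eta|^2$$
for some constant $C_k$.

Let $\chi$ be smooth, convex and nondecreasing, zero on $(-\infty,4\varepsilon^2]$, with $|\chi(t)-t|\le5\varepsilon^2$ for $t\ge0$. Define
$$\Phi(y,z)=|y|^2+\chi(|z|^2)+\sum_{k\ge1}c_k\Psi_k(y,z).$$
Choose $c_k>0$ so small that the series converges locally with all derivatives, its sum is at most $\varepsilon$ on the ball of radius 2, and $\sum c_kC_k\le1$.

The second derivative of $\Phi$ in direction $(\eta,\zeta)$ is at least $|\eta|^2$. If $\eta=0\neq\zeta$, it is positive wherever $z\ne\tilde\gamma(y)$, since then $|z-\gamma_k(y)|>2^{-k}$ for large $k$. Thus $\Phi$ is strictly convex on every line. It is also even and coercive, with $\Phi(0)=0$. So $\{\Phi\le1\}$ is the unit ball of a strictly convex $C^\infty$ norm, which tends to $|\cdot|$ as $\varepsilon\to0$.

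This ball lies in the cylinder $|y|\le1$ and contains $(y,\gamma(y))$ for $|y|=1$. Therefore $F(y,z)-|y|^2/2$ is nonnegative and vanishes on the graph of $\gamma$. Its gradient vanishes there too. ∎

The graph comes from a variant of Schoenberg's space-filling curve [14]. The variant still fills space when its coordinates are reparametrized separately.

**Lemma 4.5.** *For each $N$ there are continuous functions $g_1,\dots,g_N:\mathbb R\to[-1,1]$ with the following property. If $\tau_1,\dots,\tau_N$ are affine functions whose slopes have absolute value in $[\frac12,2]$, then $t\mapsto(g_d(\tau_d(t)))_{d\le N}$ maps $[-1,1]$ onto $[-1,1]^N$.*

*Proof.* Let $\omega:\mathbb R\to[-1,1]$ be continuous and 1-periodic, equal to $1$ on $[0,\frac14]$ and to $-1$ on $[\frac12,\frac34]$. Put
$$g_d(t)=\sum_{l\ge0}2^{-l-1}\omega(20^{lN+d}t).$$
Any target has coordinates $\sum_l2^{-l-1}s_{lN+d}$ for some signs $s_1,s_2,\dots$.

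Start with $T_0=[-1,1]$. Suppose $T_{k-1}$ is a closed interval of length at least $20^{1-k}/8$, and write $k=lN+d$ with $1\le d\le N$. The image of $T_{k-1}$ under $20^k\tau_d$ has length at least $5/4$. It therefore contains a closed interval of length $1/4$ on which $\omega=s_k$. The preimage $T_k\subseteq T_{k-1}$ of that interval has length at least $20^{-k}/8$. A point of $\bigcap_kT_k$ is mapped to the target. ∎

**Theorem 4.6.** *For every $n\ge3$, there are strictly convex $C^\infty$ norms arbitrarily close to $|\cdot|$ with $\sigma=3$. Under each of them, a nonempty open set of quadruples has Pareto sets not homeomorphic to $\Delta^3$.*

*Proof.* Apply Lemma 4.5 with $N=4q$, and group the functions into four maps $P_1,\dots,P_4:\mathbb R\to\mathbb R^q$. Choose a bounded continuous $g:\mathbb R\to\mathbb R^q$ that agrees with them on $[1,5]$, $[-5,-1]$, $[-11,-7]$ and $[7,11]$, respectively. For small $\delta>0$, apply Lemma 4.4 to
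$$\gamma(b,h)=\delta h\,g(b/h),\qquad\gamma(b,0)=0.$$

Consider any points $a_i=(b_i,h_i,z_i)$ with $|z_i|<\delta/2$ and with $(b_i,h_i)$ sufficiently close to
$$(3,1),\quad(-3,1),\quad(9,-1),\quad(-9,-1),$$
respectively. The function $\tau_i(t)=(b_i-t)/h_i$ maps $[-1,1]$ into the $i$-th interval above. Lemma 4.5 provides one $t\in[-1,1]$ such that $P_i(\tau_i(t))=z_i/(\delta h_i)$ for all four $i$.

Put $x=(t,0,0)$. Every $a_i-x$ lies on the graph of $\gamma$, so $\nabla F(a_i-x)=(b_i-t,h_i,0)$. These vectors satisfy a linear relation with positive coefficients, because $(t,0)$ is interior to the convex hull of the points $(b_i,h_i)$. Their space of relations is two-dimensional, so they satisfy two independent positive relations. Lemma 3.5(b) proves the second assertion, and Theorem 3.2 gives $\sigma=3$. ∎

### 4.4 Norms with Dense Creases

The last construction gives up smoothness and makes the failure occur almost everywhere. We regard gradients as linear forms and write $\partial\|v\|$ for the subdifferential of the norm at $v$.

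**Theorem 4.7.** *Every norm on $\mathbb R^n$, $n\ge3$, is a limit of strictly convex norms under which the non-simple quadruples contain an open set of full Lebesgue measure.*

*Proof.* It suffices to approximate a polyhedral norm $S_0$. Fix a small $\varepsilon_0>0$.

*Step 1: the norm.* List the rational bases of the dual space so that each appears infinitely often. Let $(\xi_0,\dots,\xi_{n-1})$ be the $k$-th basis. For an integer $N_k$ and a number $\varepsilon_k>0$, chosen below, set
$$g_k(x)=\sum_{j=1}^{n-1}\sum_{l=-N_k}^{N_k}\Big|\xi_j(x)-\frac l{N_k}\xi_0(x)\Big|,\qquad S_k=S_{k-1}+\varepsilon_kg_k.$$
Let $Z_0$ be a finite union of linear hyperplanes outside which $S_0$ is locally linear. Obtain $Z_k$ from $Z_{k-1}$ by adding the kernels of the forms in $g_k$.

Let $R_k$ be the cone where $|\xi_j|<\xi_0$ for all $j\ge1$. For $b\in R_k$, define $v_k(b)$ by keeping $\xi_0(b)$ and rounding each ratio $\xi_j(b)/\xi_0(b)$ up to a multiple of $1/N_k$. Then $|v_k(b)-b|\le C_k|b|/N_k$, where $C_k$ depends only on the basis.

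Choose $N_k\ge kC_k$ so large that the unit vectors within distance $C_k/N_k$ of $Z_{k-1}$ have spherical measure at most $2^{-k}$. Then choose $\varepsilon_k\le\varepsilon_{k-1}$ so that $\varepsilon_kg_k$ has Lipschitz constant at most $2^{-k}\varepsilon_{k-1}$.

Put $\|\cdot\|=\lim S_k$. For each $k\ge0$,
$$\|\cdot\|-S_k\ \text{ is convex and }2^{-k}\varepsilon_k\text{-Lipschitz}.\tag{2}$$
In particular, the norm is close to $S_0$. For linearly independent $x,y$, some rational form has opposite signs at $x$ and $y$, and this form occurs in some $g_k$. Hence $\|x+y\|<\|x\|+\|y\|$, so the norm is strictly convex.

*Step 2: typical quadruples.* Put $b=a_2-a_1$. Almost every quadruple has the following properties.

- (a) The vector $b$ lies in no $Z_k$. For all large $k$ with $b\in R_k$, the segment $[b,v_k(b)]$ misses $Z_{k-1}$.
- (b) The norm is differentiable at $a_i-a_1$ for $i=2,3,4$, and its gradients $u_2,u_3,u_4$ there are linearly independent.

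Property (a) follows from the Borel–Cantelli lemma. For (b), the norm is differentiable almost everywhere. Given $e\neq0$, strict convexity shows that each line parallel to $e$ has at most one point where the gradient annihilates $e$. So the gradient avoids any fixed proper subspace almost everywhere. Fubini's theorem and $n\ge3$ give (b).

Fix such a quadruple. We show that all nearby quadruples are non-simple.

*Step 3: a suitable corner of the unit ball.* For a basis with $|\xi_j(b)|<\xi_0(b)$ for all $j\geq1$, put
$$\eta_j=\xi_j-\frac{\xi_j(b)}{\xi_0(b)}\xi_0\qquad(1\le j<n).$$
These forms are a basis of the annihilator $b^\perp$, so $u_2,\eta_1,\dots,\eta_{n-1}$ is a basis of the dual space.

We can arrange that all $\eta_j$-coordinates $c_{ij}$ of $u_i$, $i=3,4$, are positive. Indeed, the projections of $u_3,u_4$ to $b^\perp$ along $u_2$ are independent, so they lie in the interior of a simplicial cone in $b^\perp$. Take its generators as $\xi_1,\dots,\xi_{n-1}$, and take $\xi_0=u_2$. The requirements are open, so a rational basis also satisfies them.

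Let $k\to\infty$ through the occurrences of that basis. Put $v=v_k(b)$ and
$$\eta_j^k=\xi_j-\frac{\xi_j(v)}{\xi_0(v)}\xi_0,$$
so that $\eta_j^k\to\eta_j$. The $\eta_j^k$ are exactly the forms of $g_k$ that vanish at $v$. They are negative at $b$, while every other form of $g_k$ has the same sign at $b$ and $v$. By (a), $S_{k-1}$ has the same gradient at both points. Hence
$$\partial S_k(v)=\nabla S_k(b)+\sum_j[0,2\varepsilon_k]\,\eta_j^k.$$
Applying (2) at $b$ and at $v$ gives
$$\partial\|v\|\supseteq u_2+e_k+\sum_j[0,2\varepsilon_k]\,\eta_j^k\quad\text{for some }|e_k|\le2^{1-k}\varepsilon_k.$$

Put $\rho=\varepsilon_k/k$. Then $|e_k|/\rho\to0$ and $\rho/\varepsilon_k\to0$. For $i=3,4$, the coordinates of $u_2+\rho u_i$ in the basis $u_2+e_k,\eta_1^k,\dots,\eta_{n-1}^k$ are $1+O(\rho)$ and $\rho(c_{ij}+o(1))$. So for large $k$, both $u_2+\rho u_3$ and $u_2+\rho u_4$ are interior to the cone generated by $\partial\|v\|$. Fix such a $k$. Note that $v$ is not parallel to $b$, since $\eta_1^k(v)=0\ne\eta_1^k(b)$.

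*Step 4: two faces meet.* Let $\tilde A$ be near $A$, and put $x=\tilde a_1+tv$ for small $t>0$. Choose $\tilde u_i\in\partial\|\tilde a_i-x\|$ for $i=2,3,4$. By (b) and upper semicontinuity of the subdifferential, $\tilde u_i$ is close to $u_i$.

Thus $\tilde u_2+\rho\tilde u_3=\mu u$ for some $\mu>0$ and $u\in\partial\|v\|=\partial f_1(x)$. Since $-\tilde u_i\in\partial f_i(x)$, the point $x$ minimizes $\mu f_1+f_2+\rho f_3$. So $x\in X_{\{1,2,3\}}$, and in the same way $x\in X_{\{1,2,4\}}$. However, $x\notin[\tilde a_1,\tilde a_2]=X_{\{1,2\}}$. By Proposition 3.4, $\tilde A$ is not simple. ∎

We can now list the thresholds that occur.

**Corollary 4.8.** *On $\mathbb R^n$, $n\ge3$, the thresholds of strictly convex norms are exactly $3,\dots,n+1$. Those of regular norms are exactly $\lfloor(n+3)/2\rfloor,\dots,n+1$.*

*Proof.* Theorem 3.2 and Proposition 4.1 give the lower bounds. Theorem 4.2 realizes the whole regular range, which includes $n$ and $n+1$. Theorem 4.3 realizes $4,\dots,n-1$, and Theorem 4.6 realizes 3. ∎

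## 5 Conclusions

Hamada's theorem on affinely independent demand points extends to every strictly convex norm for three points. In dimension at least three, it extends to no non-Euclidean norm for four points. Allowing a generic choice of points does not restore the full range $m\le n+1$ for any non-Euclidean norm. It restores about half of that range for $\ell_p$ with $1<p<\infty$, $p\ne2$, and nothing beyond three points for some smooth, nearly Euclidean norms.

Two questions remain open. First, which norms have a given threshold below $n+1$? Our regular examples exceed $\lfloor(n+3)/2\rfloor$ only through a large Euclidean block, and we do not know whether such a block is necessary. Second, does every strictly convex norm admit at least one simple quadruple?
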